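# Differentially Private Training by Perturbing Few Instances: Tight Bounds for Continuous Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Data perturbation seeks differential privacy by changing some training instances and leaving the training algorithm alone. We determine how many instances must be changed when the permitted change is to lower an instance's weight. Consider any learner that depends continuously on the instance weights and outputs $d$ bounded parameters, released with $b$ bits each. For $\epsilon\le1$, we show that down-weighting
$$O\big(d\,(db+\log(1/\delta))/\epsilon\big)$$
instances makes the released model $(\epsilon,\delta)$-differentially private. No convexity, Lipschitz constant or sensitivity bound is needed. The release is exactly the rounded model that the learner produces on the perturbed data. We prove a matching lower bound for large $d$, $b\ge\log_2d$, $\delta\le(\epsilon/(db))^2$ and datasets above a polynomial size. It holds already for gradient descent on a specially constructed smooth non-convex objective. The upper bound uses Brouwer's theorem and is not computationally efficient. The lower bound uses graphs of large girth.

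## 1. Introduction

Trained models can disclose their training data, and differential privacy (DP) is the standard protection (Dwork et al., 2006). For empirical risk minimization (ERM), it is usually obtained by adding noise to the output, the objective or the gradients (Chaudhuri et al., 2011; Bassily et al., 2014; Abadi et al., 2016). These methods assume or enforce a bound on the effect of one instance.

Kang et al. (2020) propose another route: perturb only the influential instances, and then train as usual. They select instances with the influence function (Koh & Liang, 2017) and argue privacy through a first-order approximation. We do not use their guarantees. We take up the question behind their proposal: *can a given training algorithm be made private by perturbing a few instances, and how few?*

The closest known results concern private evaluation of black-box functions. A mechanism can output a point in the convex hull of the models obtained by deleting a few instances (Linder et al., 2025; Afzali et al., 2026). In non-convex learning this may be useless, because an average of good models can be a bad model. Data perturbation demands a model that the learner actually produces.

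We answer the question for learners that are continuous in the instance weights, with $d$ bounded parameters released at $b$ bits each, and for $\epsilon\le1$.

- **Continuity is enough** (Theorem 1). It suffices to change $O(d(db+\log(1/\delta))/\epsilon)$ weights, whatever the size $n$ of the dataset. All but $d$ of the changes are outright deletions. This covers gradient descent on every continuously differentiable loss.
- **The number is optimal** (Theorems 2 and 3). For large $d$, $b\ge\log_2d$, $\delta\le(\epsilon/(db))^2$ and $n$ above a polynomial threshold, the bound is tight in all four parameters. In particular, approximate DP removes neither the quadratic dependence on $d$ nor the linear dependence on $b$.

The lower bound is the main technical contribution. We also note that continuity cannot simply be dropped (Proposition 1). The results are information-theoretic, and we report no experiments.

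Section 2 fixes the model. Section 3 gives the algorithm and its guarantees, and Section 4 proves optimality. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{a_+,1\}$.

### 2.1. Empirical Risk Minimization and Learners

For a dataset $D=(z_1,\dots,z_n)\in\mathcal Z^n$ and weights $w\in[0,1]^n$, the weighted objective with loss $\ell$ and regularizer $R$ is
$$L_w(\theta)=\frac1n\sum_{i=1}^nw_i\,\ell(z_i,\theta)+R(\theta).\tag{1}$$

**Definition 1.** A *learner* is a map $A:\mathcal Z^n\times[0,1]^n\to[0,1]^d$ that ignores instances of weight zero. That is, $A(D,w)=A(D',w)$ whenever $z_i=z_i'$ for all $i$ with $w_i>0$. It is *continuous* if $A(D,\cdot)$ is continuous for every $D$.

One example is a fixed number of gradient steps on (1), with continuously differentiable $\ell$ and $R$, followed by projection onto the cube. Another is a model of any size trained in this way, of which only $d$ continuous statistics are released. A randomized learner such as SGD is handled by drawing its seed first.

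Put $\rho=2^{-b}$ and $Y=\{0,\rho,\dots,1-\rho\}^d$, so that $|Y|=2^{db}$. Let $Q:[0,1]^d\to Y$ round each coordinate down to this grid.

### 2.2. Differential Privacy

Two datasets are adjacent if they differ in one position.

**Definition 2** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$.

Throughout, $0<\epsilon\le1$. If $D$ and $D'$ differ in $g$ positions, iterating the definition gives
$$\Pr[\mathcal M(D)\in S]\le e^{g\epsilon}\Pr[\mathcal M(D')\in S]+(e^{g\epsilon}-1)\,\delta/\epsilon.\tag{2}$$

We also use the exponential mechanism (McSherry & Talwar, 2007). If a score on a finite set changes by at most 1 between adjacent datasets, then sampling with probability proportional to $\exp(\epsilon\cdot\text{score}/2)$ is $(\epsilon,0)$-DP.

### 2.3. Perturbation Methods

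**Definition 3.** A *$k$-perturbation* is a randomized map from $D$ to a vector $w\in[0,1]^n$ with at most $k$ entries different from 1. It is *$(\epsilon,\delta)$-private for $A$* if the release $Q(A(D,w))$ is $(\epsilon,\delta)$-DP. The weights are not released.

Our lower bound applies to a larger class of methods.

**Definition 4.** A mechanism is *$k$-faithful* to $A$ if the following holds on every $D$. With probability at least $1/2$, its output $\theta$ satisfies $\|\theta-A(D,w)\|_\infty\le\rho$ for some $w\in[0,1]^n$ with $\sum_i(1-w_i)\le k$.

The release of a $k$-perturbation is $k$-faithful.

## 3. Data Perturbation for Continuous Learners

### 3.1. Depth

The influence function measures how one instance moves one model. We measure instead how many instances must be withheld before a model can no longer be obtained. Set
$$t=\Big\lceil\frac2\epsilon\Big(db\ln2+\ln\frac4\delta\Big)\Big\rceil,\qquad k=(d+1)t.\tag{3}$$
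We assume $k<n$, since otherwise $w=0$ is a private $k$-perturbation.

Let $W$ consist of the $w\in[0,1]^n$ with at most $k$ entries different from 1 and at most $d$ entries in $(0,1)$. It is a finite union of closed faces of the cube, so it is compact. For $T\subseteq[n]$ and $y\in Y$, define
$$I_D(T)=\{A(D,w):w\in W,\ w_i=0\text{ for all }i\in T\},$$
$$\operatorname{depth}_D(y)=\min\{|T|:y\notin Q(I_D(T))\}.$$
The sets $I_D(T)$ shrink as $T$ grows, and they are empty for $|T|>k$.

**Algorithm 1** Depth-based data perturbation

1. **Input:** dataset $D$, learner $A$, parameters $\epsilon,\delta,b$.
2. Sample $y\in Y$ with probability proportional to $\exp(\epsilon\operatorname{depth}_D(y)/2)$.
3. If $\operatorname{depth}_D(y)>0$, choose $w\in W$ with $Q(A(D,w))=y$. Otherwise set $w=(1,\dots,1)$.
4. **Return** $\theta_{\rm priv}=Q(A(D,w))$.

### 3.2. Privacy Guarantees

**Theorem 1.** Let $A$ be a continuous learner, $0<\epsilon\le1$ and $0<\delta<1$. Algorithm 1 is an $(\epsilon,\delta)$-private $k$-perturbation for $A$, with
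$$k=O\Big(\frac{d\,(db+\log(1/\delta))}{\epsilon}\Big).$$
At most $d$ of its weights lie strictly between 0 and 1.

The key step is that a deep model exists. This is a version, for our set of weights, of the topological central point theorem (Karasev, 2012). We prove it directly.

**Lemma 1.** For every $D$, some $\theta^*$ belongs to $I_D(T)$ for all $T$ with $|T|\le t$.

*Proof.* Suppose not. The sets $I_D(T)$ are compact, so their complements $U_T$, for $|T|=t$, form an open cover of $[0,1]^d$. Triangulate the cube so finely that the closed star of each vertex $p$ lies in some $U_{T_p}$.

Let $\beta_p(\theta)$ be the barycentric coordinate of $\theta$ at $p$. List $T_p$ as $i_1,\dots,i_t$ and put
$$a_{p,i_j}(\theta)=\operatorname{clip}\big((d+1)\,t\,\beta_p(\theta)-j+1\big).$$
Put $a_{p,i}=0$ for $i\notin T_p$, and define $\omega_i(\theta)=1-\max_pa_{p,i}(\theta)$. The map $\omega$ is continuous.

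Fix $\theta$. Only vertices with $\beta_p(\theta)>0$ contribute to $\omega(\theta)$, and there are at most $d+1$ of them. Each contributes at most $t$ nonzero values, of which at most one is fractional. One of these vertices, say $p^*$, has $\beta_{p^*}(\theta)\ge1/(d+1)$, and all of its $t$ values equal 1. Hence $\omega(\theta)\in W$, and $\omega(\theta)$ vanishes on $T_{p^*}$.

It follows that $A(D,\omega(\theta))\in I_D(T_{p^*})$, whereas $\theta\in U_{T_{p^*}}$. So the continuous self-map $\theta\mapsto A(D,\omega(\theta))$ of the cube has no fixed point. This contradicts Brouwer's theorem. ∎

*Proof of Theorem 1.* If $D$ and $D'$ differ only in position $i$, then
$$I_{D'}(T\cup\{i\})=I_D(T\cup\{i\})\subseteq I_D(T).$$
Thus $\operatorname{depth}_{D'}\le\operatorname{depth}_D+1$, and symmetrically. The sample $y$ is therefore $(\epsilon,0)$-DP.

By Lemma 1, $\operatorname{depth}_D(Q(\theta^*))>t$. Hence
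$$\Pr[\theta_{\rm priv}\ne y]\le\Pr[\operatorname{depth}_D(y)=0]\le2^{db}e^{-\epsilon t/2}\le\delta/4.$$
So $\theta_{\rm priv}$ is $(\epsilon,(1+e^\epsilon)\delta/4)$-DP, and $1+e^\epsilon<4$. The weights always lie in $W$. ∎

### 3.3. Utility

The release is always a rounded output of the learner. For every risk function $\mathcal R$ simultaneously, and with probability one,
$$\mathcal R(\theta_{\rm priv})\le\max_{w\in W}\mathcal R\big(Q(A(D,w))\big).$$
Here $\mathcal R$ may be the empirical risk, the test error or the violation of a non-convex constraint. The algorithm need not know it. The bound is useful whenever training on the dataset at hand tolerates the down-weighting of $k$ instances.

**Remark 1.** The training algorithm need not accept weights. Let $\mathcal Z$ be convex, let $z_0\in\mathcal Z$ be public, and let $B:\mathcal Z^n\to[0,1]^d$ be continuous. Applying $B$ to the instances $z_0+w_i(z_i-z_0)$ defines a continuous learner. Theorem 1 then makes $Q\circ B$ private by moving at most $k$ instances toward $z_0$.

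The following standard tracing argument shows that some assumption on the learner is needed.

**Proposition 1.** Suppose $n(e^\epsilon2^{-db}+\delta)<1$. There is a smooth non-convex loss whose exact minimization, with fixed tie-breaking, admits no $(\epsilon,\delta)$-private $k$-perturbation for any $k<n$.

*Proof.* Let $\mathcal Z$ be the set of centers of the grid cells, and let $R=0$. Let $-\ell(z,\cdot)$ be a nonnegative smooth bump supported inside the cell of $z$, with a unique maximum at $z$. For $w\ne0$, every minimizer of (1) is one of the $z_i$.

Draw the $z_i$ independently and uniformly. Replacing $z_i$ by an independent copy shows that a private release equals $Q(z_i)$ with probability at most $e^\epsilon2^{-db}+\delta$. These $n$ probabilities must sum to at least 1, a contradiction. ∎

## 4. Optimality of the Method

A *smooth gradient descent learner* runs a fixed number of unit-step gradient iterations on (1), starting from $\theta=0$. Its $\ell(z,\cdot)$ and $R$ are infinitely differentiable on $\mathbb R^d$, and its last iterate always lies in $[0,1]^d$. Below, $c$, $C$ and $d_0\ge1024$ are positive absolute constants.

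**Theorem 2.** Let $d\ge d_0$, $b\ge10$, $0<\epsilon\le1$, $\delta\le\epsilon/(db)$ and $n\ge C(d^2b)^3/\epsilon$. There is a smooth gradient descent learner, on a finite data space, for which every $k$-faithful $(\epsilon,\delta)$-DP mechanism has
$$k\ge c\,\frac{d^2b}{\epsilon}\cdot\frac{b}{b+\log_2d}.$$

**Theorem 3.** Let $d\ge d_0$, $b\ge\log_2d$, $0<\epsilon\le1$, $0<\delta\le(\epsilon/(db))^2$ and $n\ge C\big((d^2b)^3+d\log(1/\delta)\big)/\epsilon$. The least $k$ for which every continuous learner has an $(\epsilon,\delta)$-private $k$-perturbation is
$$\Theta\Big(\frac{d\,(db+\log(1/\delta))}{\epsilon}\Big).$$
The same holds for the class of smooth gradient descent learners.

The idea, for $\epsilon=1$ and $b\ge\log_2d$, is as follows. A dataset encodes a vertex $v$ of a graph of large girth. Down-weighting about $K$ instances hides $v$ in a tree with at most $K$ edges. After twigs of length $s$ are pruned, this tree has at most $r=K/s$ loose ends. This lets a continuous learner select $O(r)$ coordinates of $v$ that barely vary on the pruned tree, and report them with total error about $s$. There is room for $r\asymp d$ coordinates of order $b$ bits each, and privacy forces a total error of order $db$. So $K=rs\asymp d^2b$ is not enough.

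We use the parameters
$$\kappa=b+\log_2d,\quad h=8\lceil\kappa/8\rceil,\quad r=\Big\lfloor\frac{db}{2400\,\kappa}\Big\rfloor,\quad s=\frac{rh}4,\quad K=rs,\quad q=K+3r,\quad g=\lfloor1/\epsilon\rfloor.$$
Then $\kappa\le h\le2\kappa$, $h\ge16$, and $K$ is even. Since $b/\kappa\ge10/(10+\log_2d)$, we can choose $d_0$ so that $r\ge2$.

### 4.1. The Datasets

We regard graphs as metric spaces whose edges are unit intervals. The girth is the length of a shortest cycle.

For $\Delta,\gamma\ge3$, there is a $\Delta$-regular graph of girth at least $\gamma$ with at most $4\sum_{i=1}^{\gamma-2}(\Delta-1)^i$ vertices (Erdős & Sachs, 1963). We may therefore fix a connected 20-regular graph $H$ with girth greater than $2h$ and at most $2^{9h}$ vertices.

In the Cartesian power $H^q$, an edge of *type* $j$ moves coordinate $j$ along an edge of $H$. Let $\Gamma=(V,E)$ be a finite connected covering graph of $H^q$ with girth greater than $4K$. Such a cover exists because the fundamental group of a finite graph is free, hence residually finite. Indeed, take a normal subgroup of finite index that avoids the finitely many nontrivial conjugacy classes represented by closed walks of length at most $4K$.

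The edges of $\Gamma$ inherit their types. The coordinate map $\pi_j:\Gamma\to H$ collapses every edge whose type is not $j$. It maps the 20 edges of type $j$ at a vertex $v$ bijectively onto the edges at $\pi_j(v)$.

**Lemma 2.** The edges of $\Gamma$ can be colored with $n_0=1024K(20q)^2$ colors so that every subtree with $K$ edges has more than $K/2$ colors.

*Proof.* Put $\Delta=20q$, and color the edges independently and uniformly. If a subtree fails, at least $K/2$ of its edges repeat an earlier color. This has probability at most $2^K(K/n_0)^{K/2}=(16\Delta)^{-K}$.

A given vertex lies in at most $(4\Delta)^K$ subtrees with $K$ edges, as one sees by choosing a rooted plane tree and then embedding it. So each subtree shares an edge with at most $K(4\Delta)^K$ subtrees, itself included. The product of the two bounds is $K4^{-K}\le1/3$, and the symmetric Lovász local lemma applies (Alon & Spencer, 2016). ∎

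Let $E_1,\dots,E_{n_0}$ be the color classes, and fix a vertex $o$. For $x\in\mathbb F_2^E$, let $\partial x\in\mathbb F_2^V$ record the parity of each degree in $x$. Define
$$X=\{x\in\mathbb F_2^E:\ \partial x=\mathbf 1_o+\mathbf 1_v\text{ for some }v\in V\}.$$
The vertex $v=v(x)$ is determined by $x$.

The dataset $D_x$ contains $g$ copies of the instance $(i,x|_{E_i})$ for each $i\in[n_0]$, in a fixed order. It is padded to length $n$ with a dummy instance. This is possible because $q\le2K$ and $K\le d^2b$. If $e=\{v(x),v'\}$ is an edge, then $x'=x+\mathbf 1_e$ has $v(x')=v'$. The datasets $D_x$ and $D_{x'}$ differ in $g$ positions.

### 4.2. A Sparse Continuous Summary

Call $(x,w)$ *admissible* if $x\in X$, $w\in[0,1]^n$ and $\sum_i(1-w_i)\le gK/4$. Its *histogram* $\mu\in\mathbb R^{\mathcal Z}$ gives the total weight of each instance value in $D_x$. The histograms of admissible pairs form a compact set $\Omega$.

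**Lemma 3.** There is a continuous map $\phi:\Omega\to[0,1]^{[q]\times V(H)}$ with the following properties. For every admissible $(x,w)$, with histogram $\mu$ and $v=v(x)$:

1. $\phi(\mu)$ has at most $10r$ nonzero entries.
2. At least $r$ types $j$ have an entry $\phi_{j,y}(\mu)\ge1/2$.
3. At most $r/2$ types $j$ have an entry $\phi_{j,y}(\mu)>0$ with $\operatorname{dist}_H(y,\pi_j(v))\ge h$.

*Proof.*

**Step 1: what the histogram reveals.** Let $u_i$ be the average weight of the $g$ instances for color $i$. It is a linear function of $\mu$. Give each edge of color $i$ the cost $2|V|u_i$, and let $P(y)$ be the least cost of a path from $v$ to the vertex $y$.

The function $P$ depends only on $\mu$. To see this, suppose $(x',w')$ has the same histogram. Then $x$ and $x'$ agree on all edges of positive cost. Since $\partial(x+x')=\mathbf 1_{v(x)}+\mathbf 1_{v(x')}$, a path of zero cost joins $v(x)$ to $v(x')$.

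For fixed $x$, the function $P$ is continuous in $\mu$. The set $\Omega$ is a finite union of compact sets, one for each $x$, so $P$ is continuous on $\Omega$. We will define $\phi$ from $P$ alone.

Call a color *light* if $u_i<1/2$. Since $\sum_i(1-u_i)\le K/4$, at most $K/2$ colors are light. Let $F$ be the component of $v$ in the subgraph of light edges. By Lemma 2 and the girth bound, $F$ is a tree with fewer than $K$ edges. The ball of radius $K$ about $v$ contains $F$. This ball is also a tree, and its paths are the unique shortest paths in $\Gamma$.

For a point $\zeta$ of $\Gamma$ and a vertex $y$, put
$$\sigma(\zeta,y)=\operatorname{dist}(\zeta,y)-P(y).$$
We have $\sigma(\zeta,v)=\operatorname{dist}(\zeta,v)\ge0$. If $y\notin F$, then $P(y)\ge|V|$, so $\sigma(\zeta,y)<0$.

**Step 2: a center.** Let $\xi$ minimize $f(\zeta)=\max_y\sigma(\zeta,y)$ over all points of $\Gamma$. Only vertices of $F$ attain this maximum.

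Since $f(v)<K$ and $f(\zeta)\ge\operatorname{dist}(\zeta,v)$, every minimizer lies in the ball above. It then lies in $F$, because otherwise moving toward $F$ would decrease $f$. In a tree, the midpoint $m$ of $\zeta$ and $\zeta'$ satisfies
$$\operatorname{dist}(m,y)=\max\{\operatorname{dist}(\zeta,y),\operatorname{dist}(\zeta',y)\}-\tfrac12\operatorname{dist}(\zeta,\zeta').$$
So the minimizer is unique. As the unique minimizer of a jointly continuous function over a compact space, $\xi$ is continuous in $\mu$.

**Step 3: pruning.** For an edge $e$ with midpoint $m_e$, define
$$c_e=\operatorname{clip}\Big(\max_{y,y'}\ \min\{\sigma(m_e,y),\sigma(m_e,y')\}-s\Big).$$
The maximum is over pairs of vertices joined by a shortest path through $e$. Each $c_e$ is continuous in $\mu$, and $c_e=0$ unless $e$ is an edge of $F$.

Removing an edge $e$ from $F$ leaves two *sides*. The *height* of a side $S$ is $\max_{y\in S}\sigma(m_e,y)$. Then $c_e=\operatorname{clip}(\eta-s)$, where $\eta$ is the smaller of the two heights.

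*Claim A. At most $r$ edges have $0<c_e<1$.*

Both sides of such an edge have height greater than $s$. Choose a side $S_e$ whose height is less than $s+1$.

No other such edge $e'$ lies in $S_e$. If it did, the side of $e'$ away from $e$ would lie in $S_e$ and have height greater than $s$. This would give $S_e$ height greater than $s+1$.

The chosen sides are therefore pairwise disjoint. Each contains a vertex at distance more than $s$ from $m_e$, and hence at least $s$ vertices. Since $F$ has at most $K=rs$ vertices, the claim follows.

*Claim B. On the path from $v$ to $\xi$, the part lying in edges with $c_e<1$ has length at most $s+2$.*

Assume $\xi\ne v$. Some maximizer $y$ of $\sigma(\xi,\cdot)$ has $\xi$ on the path from $v$ to $y$. Otherwise a small move from $\xi$ toward $v$ would decrease $f$.

For any whole edge $e$ between $v$ and $\xi$,
$$\sigma(m_e,y)\ge\sigma(\xi,y)=f(\xi)\ge\operatorname{dist}(\xi,v)\ge\operatorname{dist}(m_e,v)=\sigma(m_e,v).$$
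The pair $v,y$ thus gives $c_e=1$ whenever $\operatorname{dist}(m_e,v)\ge s+1$. This leaves only the first $s+1$ edges and a final partial edge, which proves the claim.

**Step 4: selecting types.** For $j\in[q]$, put
$$a_j=1-\max\{c_e:e\text{ has type }j\},\qquad\lambda_j=\min\Big\{a_j,\ \Big(3r-\sum_{i<j}a_i\Big)_+\Big\}.$$
At least $q-K=3r$ of the $a_j$ equal 1, so $\sum_j\lambda_j=3r$. For all but at most one index, $\lambda_j\in\{0,a_j\}$. By Claim A, at most $r+1$ of the $\lambda_j$ are fractional. Hence at least $r$ of them equal 1, and at most $5r$ are nonzero.

Define
$$\phi_{j,y}(\mu)=\lambda_j\,\big(1-\operatorname{dist}_H(y,\pi_j(\xi))\big)_+ .$$
This map is continuous. A point of $H$ is at distance less than 1 from at most two vertices, and within $1/2$ of at least one. This gives properties 1 and 2.

If $\lambda_j>0$, then every edge of type $j$ has $c_e<1$. Claim B therefore gives
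$$\sum_{j:\lambda_j>0}\operatorname{dist}_H(\pi_j(\xi),\pi_j(v))\le s+2\le\frac{r(h-1)}2 .$$
Each type counted in property 3 contributes more than $h-1$ to this sum. This gives property 3. ∎

### 4.3. Realization by Gradient Descent

We first store the summary in $p=d-2$ parameters. Let $\Sigma$ be the set of vectors in $[0,1]^{[q]\times V(H)}$ with at most $m=10r$ nonzero entries.

**Lemma 4.** There is a continuous map $\Phi:\Sigma\to[0,1]^p$ such that $\|\Phi(\psi)-\Phi(\psi')\|_\infty\le4\rho$ implies $\|\psi-\psi'\|_\infty<1/2$.

*Proof.* Put $M=q|V(H)|$. Since $q\le d^2h\le2^{3h}$, we have $M\le2^{12h}$. Draw $\gamma_1,\dots,\gamma_p$ independently and uniformly from $[0,8]^M$, and set
$$\Phi_i(\psi)=\operatorname{dist}(\langle\gamma_i,\psi\rangle,2\mathbb Z).$$

Let $\mathcal N\subset\Sigma$ consist of the vectors whose entries are multiples of $\rho/(8m)$. Rounding a vector down to $\mathcal N$ changes each $\Phi_i$ by at most $\rho$. Since $9m/\rho\le90\cdot2^\kappa\le2^{2h}$,
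$$|\mathcal N|^2\le(9mM/\rho)^{2m}\le2^{280hr}\le2^{560\kappa r}<2^{db/4}.$$

Take $\psi,\psi'\in\mathcal N$ with $\|\psi-\psi'\|_\infty\ge1/4$. If $|\Phi_i(\psi)-\Phi_i(\psi')|\le6\rho$, then one of $\langle\gamma_i,\psi\pm\psi'\rangle$ is within $6\rho$ of $2\mathbb Z$.

Each of $\psi\pm\psi'$ has an entry of absolute value at least $1/4$. Conditionally on the other coordinates of $\gamma_i$, its inner product with $\gamma_i$ is uniform on an interval of length at least 2. So each of the two events has probability at most $12\rho$.

The probability that $\|\Phi(\psi)-\Phi(\psi')\|_\infty\le6\rho$ is thus at most $(24\rho)^p\le2^{-db/4}$. By a union bound, some choice of the $\gamma_i$ avoids this for all such pairs.

Finally, two vectors of $\Sigma$ at distance at least $1/2$ round to such a pair. Their images are therefore more than $4\rho$ apart. ∎

Next we show that gradient descent can approximate any continuous function of the histogram.

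**Lemma 5.** Let $\mathcal Z$ be finite. Let $G$ be a continuous map from a closed subset of $\mathcal H=\{\mu\in\mathbb R_{\ge0}^{\mathcal Z}:\|\mu\|_1\le n\}$ to $[0,1]^p$. There is a smooth gradient descent learner whose first $p$ output coordinates are within $\rho$ of $G(\mu)$, in the sup norm, whenever the histogram $\mu$ of $(D,w)$ lies in that subset.

*Proof.* Extend $G$ to a map $\mathcal H\to[0,1]^p$ by Tietze's theorem. By the Stone–Weierstrass theorem, $\rho/2+(1-\rho)G$ is uniformly within $\rho/2$ of a finite sum
$$\widetilde G(\mu)=\sum_{j=1}^{N}\alpha_j\cos(\langle\beta_j,\mu\rangle+\vartheta_j),\qquad\alpha_j\in\mathbb R^p,\ \beta_j\in\mathbb R^{\mathcal Z}.$$
Then $\widetilde G$ maps $\mathcal H$ into $[0,1]^p$ and is within $\rho$ of $G$.

Write $\theta=(a,\nu,\tau)\in\mathbb R^p\times\mathbb R\times\mathbb R$. Prescribe $R$ and $\ell$ on disjoint slabs as follows, for $j\in[N]$, and join the pieces with smooth cutoffs in $\tau$.

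| $\tau$ within $1/4$ of | $R(\theta)$ | $\ell(z,\theta)$ |
|---|---|---|
| $2j-2$ | $\nu^2/2-\tau$ | $-n\beta_j(z)\,\nu$ |
| $2j-1$ | $-\langle\alpha_j,a\rangle\cos(\nu+\vartheta_j)-\tau$ | $0$ |
| $2N$ | $(\nu^2+\tau^2)/2$ | $0$ |

Start from $\theta=0$. Each of the first $2N$ steps increases $\tau$ by exactly 1. The step at $\tau=2j-2$ leaves $a$ fixed and sets $\nu=\langle\beta_j,\mu\rangle$, whatever its previous value. The next step adds the $j$th term of $\widetilde G(\mu)$ to $a$. The step at $\tau=2N$ resets $\nu$ and $\tau$ to zero. After $2N+1$ steps, the iterate is $(\widetilde G(\mu),0,0)$. ∎

### 4.4. Proof of Theorem 2

Let $A$ be the learner given by Lemma 5 for $G=\Phi\circ\phi$ on $\Omega$. Suppose $\mathcal M$ is $(\epsilon,\delta)$-DP and $k$-faithful to $A$, with $k\le gK/4$.

**Decoding.** Given an output $\theta$, let $\bar\theta$ be its first $p$ coordinates. Call $(j,y)$ a *candidate* if some $\psi\in\Sigma$ satisfies $\|\Phi(\psi)-\bar\theta\|_\infty\le2\rho$ and $\psi_{j,y}\ge1/2$. This is a closed condition on $\theta$.

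Let $J(\theta)$ be the first $r$ types that have a candidate, or all such types if there are fewer. For $j\in J(\theta)$, let $(j,y_j)$ be its first candidate in a fixed order. On input $D_x$, call $j$ a *hit* if
$$j\in J(\theta)\quad\text{and}\quad\operatorname{dist}_H(y_j,\pi_j(v(x)))<h.$$

Suppose the event in Definition 4 occurs. Then $\|\Phi(\phi(\mu))-\bar\theta\|_\infty\le2\rho$ for the histogram $\mu$ of an admissible pair $(x,w)$. Property 2 of Lemma 3 gives $|J(\theta)|=r$. By Lemma 4, every candidate has $\phi_{j,y}(\mu)>0$. Property 3 then gives at least $r/2$ hits. For $x$ uniform in $X$, we conclude that
$$\sum_j\Pr[j\text{ is a hit}]\ge r/4,\qquad\sum_j\Pr[j\in J]\le r.\tag{4}$$

**Using privacy.** Fix a type $j$. Draw $x$ uniformly from $X$, and draw $e$ uniformly from the 20 edges of type $j$ at $v(x)$. Put $x'=x+\mathbf 1_e$.

The map $(x,e)\mapsto(x',e)$ is an involution on the set of such pairs, so $(x',e)$ is also uniform. Write $a=\pi_j(v(x))$ and $a'=\pi_j(v(x'))$. Given $x$, the vertex $a'$ is a uniform neighbor of $a$. Given $x'$, the vertex $a$ is a uniform neighbor of $a'$.

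Consider the event
$$S_{a,a'}=\{\theta:\ j\in J(\theta),\ \operatorname{dist}_H(y_j,a)+1=\operatorname{dist}_H(y_j,a')\le h\}.$$
The girth of $H$ exceeds $2h$. So a vertex at distance less than $h$ from $y_j$ has at least 19 neighbors farther from $y_j$. A vertex at distance at most $h$ has at most one neighbor closer to $y_j$. Therefore
$$\Pr[\mathcal M(D_x)\in S_{a,a'}]\ge\tfrac{19}{20}\Pr[j\text{ is a hit}],\qquad\Pr[\mathcal M(D_{x'})\in S_{a,a'}]\le\tfrac1{20}\Pr[j\in J].$$

Apply (2) for each fixed $(x,e)$, using $g\epsilon\le1$, and average. This gives
$$\tfrac{19}{20}\Pr[j\text{ is a hit}]\le\tfrac3{20}\Pr[j\in J]+2\delta/\epsilon.$$
Summing over $j$ and using (4), we obtain $7r/80\le2q\delta/\epsilon$. But $q/r=s+3\le rh\le db/1200$. Hence $\delta\ge50\epsilon/(db)$, contrary to the hypothesis.

Thus $k>gK/4$. Since $g\ge1/(2\epsilon)$, $r\ge db/(4800\kappa)$ and $h\ge\kappa$, we get $k\ge c\,d^2b^2/(\epsilon\kappa)$. ∎

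### 4.5. Proof of Theorem 3

Theorem 1 gives the upper bound, and Theorem 2 gives $k=\Omega(d^2b/\epsilon)$. It remains to prove $k=\Omega(d\log(1/\delta)/\epsilon)$.

Put $t_0=\lfloor\ln(1/\delta)/(4\epsilon)\rfloor\ge1$ and $\mathcal Z=\{0,1,\dots,p\}$. Apply Lemma 5 to $G_i(\mu)=\min\{1,\mu(i)/t_0\}$, for $i\in[p]$. The rounded output is within $2\rho<1/4$ of $G(\mu)$ in its first $p$ coordinates.

Let $D$ contain $t_0$ copies of each $i\in[p]$, padded with zeros. If $k\le pt_0/2$, every $k$-perturbation leaves some $i\in[p]$ with $\mu(i)\ge t_0/2$. So for some fixed $i$, released coordinate $i$ exceeds $1/4$ with probability at least $1/d$.

Replace the $t_0$ copies of this $i$ by zeros. The same event now has probability zero. By (2),
$$1/d\le e^{t_0\epsilon}\delta/\epsilon\le\delta^{3/4}/\epsilon<1/d,$$
a contradiction. ∎

Table 1 compares the result with earlier general methods.

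**Table 1.** Number of instances changed, for a range of size $|Y|=2^{db}$. The first three rows are stated for constant failure probability. Rows two and three use add/remove adjacency.

| Method | Learner | Released point | Instances |
|---|---|---|---|
| Inverse sensitivity (Asi & Duchi, 2020) | any | output after arbitrary replacements | $O(db/\epsilon)$ |
| Linder et al. (2025) | any, $d=1$ | between outputs after deletions | $2^{O(\log^*\lvert Y\rvert)}\log(1/\delta)/\epsilon$ |
| Afzali et al. (2026) | any | in the convex hull of outputs after deletions | $\widetilde O(d^{2.5}8^{\log^*\lvert Y\rvert}\log(1/\delta)/\epsilon)$ |
| This paper | continuous | actual rounded output after down-weighting | $O(d(db+\log(1/\delta))/\epsilon)$, tight in the range of Theorem 3 |

Theorem 2 shows that the iterated-logarithmic dependence on $|Y|$ in rows two and three cannot be kept when an actual output of the learner is required in large dimension.

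## 5. Related Work

Input perturbation for ERM was studied by Fukuchi et al. (2017). The proposal to perturb only influential instances is from Kang et al. (2020). The inverse sensitivity mechanism (Asi & Duchi, 2020) changes fewer instances than Algorithm 1, but it may introduce arbitrary ones. This gives no useful guarantee for a learner that one planted outlier can derail.

Deletion-only mechanisms avoid that difficulty. They were developed for monotone statistics by Fang et al. (2022), for arbitrary scalar functions by Linder et al. (2025), and for vector-valued functions by Afzali et al. (2026). The last work is the closest to ours. It defines a deletion depth using convex hulls, and finds a deep point by Helly's theorem. Our depth is the analogue without convex hulls. Their result needs no continuity, so the two guarantees are incomparable.

Lemma 1 adapts the topological central point theorem of Karasev (2012). Brouwer's theorem was used earlier to find deep regression hyperplanes (Amenta et al., 2000). In learning theory, fixed point theorems have given impossibility results for replicability (Chase et al., 2023).

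The lower bound draws on coarse geometry. Graphs of large girth and minimum degree at least three fail property A (Willett, 2011), and the counting in Section 4.4 is a privacy analogue of that fact. Our encoding of vertices by edge parities is the $\mathbb Z/2$-homology cover used by Arzhantseva et al. (2012). Pruning trees by a fixed length is classical (Neveu, 1986). Lemma 4 uses periodic random projections, as in Boufounos (2012). Lemma 5 is in the spirit of the emulation of algorithms by gradient methods (Abbe & Sandon, 2020). To our knowledge, the summary in Lemma 3 and Theorems 1–3 are new.

## 6. Conclusions

Every continuous learner with bounded, finite-precision output can be made private by down-weighting a number of instances that does not grow with the dataset. In the parameter range of Theorem 3, the worst-case number is $\Theta(d(db+\log(1/\delta))/\epsilon)$, even for gradient descent on smooth objectives.

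Algorithm 1 is not efficient. The hard objective is non-convex, and we do not bound its smoothness constants or its number of iterations. The optimal number of instances for convex ERM, and for datasets below the size threshold of Theorem 2, is not determined here.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. In *CCS*, 2016.

Abbe, E. and Sandon, C. On the universality of deep learning. In *NeurIPS*, 2020.

Afzali, M., Ashtiani, H., and Smith, A. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

Alon, N. and Spencer, J. H. *The Probabilistic Method*. Wiley, 4th edition, 2016.

Amenta, N., Bern, M., Eppstein, D., and Teng, S.-H. Regression depth and center points. *Discrete & Computational Geometry*, 23, 2000.

Arzhantseva, G., Guentner, E., and Špakula, J. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

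Asi, H. and Duchi, J. C. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

Boufounos, P. T. Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory*, 58, 2012.

Chase, Z., Moran, S., and Yehudayoff, A. Replicability and stability in learning. arXiv:2304.03757, 2023.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12, 2011.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12, 1963.

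Fang, J., Dong, W., and Yi, K. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

Fukuchi, K., Tran, Q. K., and Sakuma, J. Differentially private empirical risk minimization with input perturbation. In *Discovery Science*, 2017.

Kang, Y., et al. Differentially private ERM based on data perturbation. Preprint, 2020.

Karasev, R. N. A topological central point theorem. *Topology and its Applications*, 159, 2012.

Koh, P. W. and Liang, P. Understanding black-box predictions via influence functions. In *ICML*, 2017.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. In *FOCS*, 2007.

Neveu, J. Erasing a branching tree. *Advances in Applied Probability*, supplement, 1986.

Willett, R. Property A and graphs with large girth. *Journal of Topology and Analysis*, 3, 2011.
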